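\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Ktil}{\widetilde{K}}
\newcommand{\dbar}{\bar{d}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}

\title{One sketch for all designs:\\ Uniform guarantees for sketched kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random sketch whose size is proportional to the statistical dimension preserves the minimax optimality of kernel ridge regression, provided that the design is fixed before the sketch is drawn. We ask whether one sketch matrix can serve all designs at once. If the covariates may be listed in any order, then it cannot, even with $n/2$ rows. Sorting the covariates changes the answer. For Sobolev kernels of any integer order on an interval, a single Gaussian matrix attains the minimax rate on every sorted design, with the same order of rows that the equispaced design needs by itself. We also find the sharp size of a matrix that is $K$-satisfiable for all designs of a given complexity. For smoothness $s$ in dimension $D \geq 2$, with covariates sorted along a Hilbert curve, the number of rows needed to attain the minimax rate $\delta^2$ on all designs is $\min\{n, \delta^{-\max\{D/s,\,D-1\}}\}$, modulo logarithmic factors. The lower bound applies to every matrix and every regularization parameter.
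\end{abstract}

\section{Introduction}

In fixed design non-parametric regression, one observes
\begin{align}
\label{EqnModel}
y_i = f^*(x_i) + w_i, \qquad i = 1, \ldots, n,
\end{align}
where the $w_i$ are independent standard Gaussian variables, and estimates $f^*$ in the norm $\|f\|_n^2 = \frac1n \sum_i f(x_i)^2$. When $f^*$ lies in a reproducing kernel Hilbert space, the usual estimator is kernel ridge regression (KRR), which requires solving an $n \times n$ linear system. Yang, Pilanci and Wainwright~\cite{YPW} reduce this cost by restricting the coefficient vector to the row span of a sketch matrix $S \in \R^{m \times n}$. They identify a deterministic condition linking $S$ to the kernel matrix $K$, called $K$-satisfiability, under which the rate of KRR is preserved. For regular kernels, they show that a Gaussian sketch meets this condition with high probability once $m$ is proportional to the statistical dimension of $K$.

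Later work has given sharper analyses and cheaper sketches~\cite{CNW,ChenYang,ElAhmad}, as well as extensions to random design and to other spectral methods~\cite{LinCevher,WangWang}. Another line of work computes the sketch from the kernel matrix~\cite{Alaoui,Musco}. In all of these results, the design comes first and the sketch second. The guarantees therefore lapse when the design is influenced by the sketch. This happens if a stored matrix is reused while the covariates are selected, or transformed, with the help of earlier sketched fits.

In this paper, we reverse the two quantifiers: \emph{is there one matrix $S$ that works for every design, and how many rows must it have?} The designs form a family of dimension at least $n$, so a union bound gives nothing when $m \ll n$. Indeed, for any $S$ with at most $n/2$ rows, we exhibit a design on which the sketched estimate has constant error. This construction exploits the order in which the samples are listed, which the statistician is free to change. We therefore allow one preliminary step that needs no kernel evaluations, namely sorting the covariates.

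Sorting does not reduce the dimension of the family of designs. Nevertheless, our main result is that on an interval it makes uniformity free. For a Sobolev kernel of order $s$, one Gaussian matrix with $O(n^{1/(2s+1)})$ rows is $K$-satisfiable for all sorted designs simultaneously. In the plane, the same is true of the minimax rate, up to logarithms, exactly when $s \leq 2$. For smoother kernels or higher dimensions, uniformity has a polynomial price, and we compute its exponent.

Section~\ref{SecBackground} fixes the setting. Section~\ref{SecMain} states the results and compares them with earlier work. The theorems are proved in Section~\ref{SecProofs}, and Section~\ref{SecDiscussion} lists what remains open. Auxiliary proofs are collected in the appendix.

\section{Problem formulation and background}
\label{SecBackground}

\subsection{Sobolev kernels and sorted designs}

Unless stated otherwise, $\mathcal{K}$ is a kernel on $[0,1)^D$ whose Hilbert space $\Hil$ is the Sobolev space $H^s$, with an equivalent norm, for some $s > D/2$. We take $s$ to be an integer when $D = 1$, and $s \geq 2$ when $D = 3$. The Mat\'ern kernels are examples. They are also \emph{radial}, meaning that $\mathcal{K}(t,t')$ depends only on $\|t - t'\|_2$. The symbols $c, C, \lesssim, \asymp$ involve constants that depend only on the kernel, and $n \geq 2$ throughout.

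For a design $x = (x_1, \ldots, x_n)$, in which repetitions are allowed, let $K = K_x$ be the matrix with entries $\mathcal{K}(x_i,x_j)/n$, and let $\mu_1 \geq \cdots \geq \mu_n$ be its eigenvalues. We write $f_x = n^{-1/2}(f(x_i))_{i=1}^n$, so that $\|f_x\|_2 = \|f\|_n$. As $f$ ranges over the unit ball of $\Hil$, the vector $f_x$ ranges over $K^{1/2}\mathbb{B}$, where $\mathbb{B}$ is the Euclidean unit ball.

The \emph{critical radius} $\delta_n = \delta_n(x)$ is the positive solution of $\frac1n \sum_j \min\{\delta^2, \mu_j\} = \delta^4$. We measure the complexity of a design by
\begin{align*}
d(x) := n \delta_n^2 = \sum_{j=1}^n \min\{1, \mu_j/\delta_n^2\}, \qquad \mbox{and set} \qquad \dbar := n^{D/(2s+D)}.
\end{align*}
The \emph{statistical dimension} is the number of eigenvalues above $\delta_n^2$. It is at most $d(x)$. In the regular case of~\cite{YPW} the two are comparable, and $\delta_n^2$ is then the order of the minimax risk. An equispaced design has $d(x) \asymp \dbar$ and minimax risk of order $\dbar/n = n^{-2s/(2s+D)}$.

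\begin{lemma}
\label{LemSpectrum}
(a) Every design satisfies $1 \lesssim d(x) \lesssim \dbar$.

(b) Suppose that $x$ consists of $q$ distinct points at mutual distance at least $\ell \in (0,1]$, each repeated at least $b$ times. Then $K$ has rank $q$, and $\mu_q \gtrsim (b/n)\,\ell^{2s-D}$.
\end{lemma}

For $D = 1$, a design is \emph{sorted} if $x_1 \leq \cdots \leq x_n$. For $D \geq 2$, we fix a \emph{dyadic order}, meaning a total order on $[0,1)^D$ in which every half-open dyadic cube is an interval, and we call a design sorted if it is non-decreasing in that order. The Hilbert order and the Z-order are dyadic.

\subsection{Sketched KRR and satisfiable sketches}

Given $S \in \R^{m \times n}$ and $\lambda > 0$, the sketched estimate $\fhat$ minimizes $\frac1n \sum_i (y_i - f(x_i))^2 + \lambda \|f\|_\Hil^2$ over functions $f = n^{-1/2} \sum_i (S^T\alpha)_i\, \mathcal{K}(\cdot, x_i)$ with $\alpha \in \R^m$. Thus $\fhat_x$ lies in the range of $KS^T$. Explicitly,
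\begin{align*}
\fhat_x = \Ktil(\Ktil + \lambda I)^{-1} y/\sqrt{n}, \qquad \mbox{where } \Ktil := KS^T(SKS^T)^{+}SK \preceq K.
\end{align*}

Let $U_1$ hold the eigenvectors of $K$ with eigenvalues above $\delta_n^2$. Let $U_2$ hold the others, and let $\Sigma_2$ be the diagonal matrix of their eigenvalues. As in~\cite{YPW}, the sketch is \emph{$K$-satisfiable} if
\begin{align}
\label{EqnSat}
\opnorm{(SU_1)^T SU_1 - I} \leq 1/2 \qquad \mbox{and} \qquad \opnorm{SU_2\Sigma_2^{1/2}} \leq C\delta_n.
\end{align}
It is convenient to have a version of this property that does not mention eigenvectors. We call $S$ \emph{$\delta$-faithful at $x$} if
\begin{align}
\label{EqnFaithful}
\big|\, \|Sf_x\|_2 - \|f\|_n \big| \leq \tfrac15 \max\{\|f\|_n, \delta\} \qquad \mbox{whenever } \|f\|_\Hil \leq 1.
\end{align}
By rescaling, it suffices to check~\eqref{EqnFaithful} when $\|f\|_n \leq \delta$.

\begin{lemma}
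\label{LemFaithful}
(a) If $S$ is $\delta_n(x)$-faithful at $x$, then it is $K_x$-satisfiable.

(b) We have $\opnorm{K - \Ktil} = \sup\{\|f\|_n^2 : \|f\|_\Hil \leq 1,\ Sf_x = 0\}$. This is at most $\delta^2$ if $S$ is $\delta$-faithful at $x$.

(c) If $\lambda \geq \max\{\opnorm{K - \Ktil}, \delta_n^2\}$ and $\|f^*\|_\Hil \leq 1$, then $\E\|\fhat - f^*\|_n^2 \leq \lambda + \delta_n^2$.
\end{lemma}

\noindent This lemma holds for every kernel. Both lemmas are proved in the appendix.

\section{Main results and their consequences}
\label{SecMain}

A \emph{Gaussian sketch} is a matrix with independent $N(0,1/m)$ entries. We treat the interval first, and then higher dimensions.

\subsection{Sorted designs on an interval}

\begin{theorem}[One sketch for all sorted designs]
\label{ThmUpper}
Let $D = 1$ and $d \geq 1$, and let $S$ be a Gaussian sketch with
\begin{align}
\label{EqnSize}
m \geq C\, d \log(e + \dbar/d).
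\end{align}
With probability at least $1 - 2e^{-cm}$, the following holds simultaneously for all sorted designs with $d(x) \leq d$. The matrix $S$ is $\delta_n(x)$-faithful at $x$, and hence $K_x$-satisfiable, and
\begin{align*}
\sup_{\|f^*\|_\Hil \leq 1} \E \|\fhat - f^*\|_n^2 \leq \lambda + \delta_n^2(x) \qquad \mbox{for all } \lambda \geq \delta_n^2(x),
\end{align*}
where the expectation is over the noise. In particular, $m \geq C'n^{1/(2s+1)}$ rows suffice for all sorted designs.
\end{theorem}

Each design is estimated at its own critical radius, which may be far below the worst case. The last assertion has no logarithmic factor, and it matches what the equispaced design needs by itself. Condition~\eqref{EqnFaithful} passes to smaller unit balls, so the same matrix also gives the rate $\dbar/n$ for every kernel whose unit ball lies in that of $\Hil$. For $s = 1$, this covers the kernel $\min\{t,t'\}$ used in~\cite{YPW}.

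The size~\eqref{EqnSize} is sharp over the whole range of $d$.

\begin{theorem}[Optimality of the sketch size]
\label{ThmSharp}
Let $D = 1$ and $C \leq d \leq \dbar$. Any matrix $S \in \R^{m \times n}$ that is $K_x$-satisfiable for all sorted designs with $d(x) \leq d$ has $m \geq c\, d \log(e + \dbar/d)$.
\end{theorem}

\paragraph{Proof intuition:} On a sorted design, the sequence $(f(x_i))_i$ is the function $f$ seen through a monotone change of time. Such a change destroys smoothness, but it cannot create oscillations. A function in the Sobolev ball crosses a band of height $h$ only $O(h^{-1/s})$ times. At the level $h = (\dbar/n)^{1/2}$, this number is $\dbar$. Between oscillations the sequence is essentially monotone, and monotone sequences have very small Gaussian width. As a result, the union over all designs of the localized balls has the same order of Gaussian width as the ball of the equispaced design alone.

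\medskip

The proof uses the distribution of $S$ only through this width bound, so it also applies to randomized orthogonal system (ROS) sketches with independently sampled rows. For a set $T \subseteq \mathbb{B}$ of Gaussian width $\mathcal{W}(T)$, Oymak et al.~\cite{ORS} show that $C(1 + \mathcal{W}(T)^2)\log^4 n$ such rows preserve all squared norms in $T$ to within $1/25$, with probability $0.99$. Hence $C\dbar \log^4 n$ ROS rows serve all sorted designs. This is the number required in~\cite{YPW} for a single equispaced design.

For the other two kernels studied in~\cite{YPW}, no randomness is needed at all.

\begin{proposition}[An explicit sketch]
\label{PropCosine}
Let $S_{ai} = \cos(\pi a(i - \frac12)/n)$ for $0 \leq a < m \leq n$, and let $x$ be any sorted design in $[0,1)$. For the polynomial kernel of degree less than $m$, we have $\Ktil = K$. For the Gaussian kernel of bandwidth $h$, we have $\opnorm{K - \Ktil} \leq (2/h^2)^m/m!$. For fixed $h$, this is at most $1/n$ for some $m = O(\log n/\log\log n)$.
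\end{proposition}

\subsection{Unsorted designs and higher dimensions}

The relevant exponent in general dimension is
\begin{align*}
\gamma := \max\{D/s,\ D - 1\}.
\end{align*}
At resolution $\delta$, the Sobolev ball has $\delta^{-D/s}$ degrees of freedom. The competing quantity $\delta^{-(D-1)}$ counts the cells of side $\delta$ that meet a hyperplane.

\begin{theorem}[Upper bound for $D \geq 2$]
\label{ThmHigh}
Let $D \geq 2$, $\delta \in [n^{-1/2},1]$ and $C\delta^{-\gamma}\log^{3D} n \leq m \leq n$.

(a) If $D = 2$, then with probability at least $1 - 2e^{-cm}$, a Gaussian sketch is $\delta$-faithful at all sorted designs.

(b) If $D \geq 3$, split $\{1, \ldots, n\}$ into $m$ consecutive blocks of size at most $2n/m$. The matrix whose rows are the normalized indicators of these blocks is $\delta$-faithful at all sorted designs.
\end{theorem}

The converse concerns the actual error of the estimate.

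\begin{theorem}[Lower bound for every matrix]
\label{ThmLower}
Let the kernel be radial, and let $S$ be any $m \times n$ matrix with $1 \leq m \leq n/2$.

(a) There are a sorted design and a function with $\|f^*\|_\Hil \leq 1$ such that $\|\fhat - f^*\|_n^2 \geq c\,m^{-2/\gamma}$ for every $\lambda$ and every $y$.

(b) If the design need not be sorted, then the same holds with $c$ in place of $c\,m^{-2/\gamma}$.
\end{theorem}

Taking $\delta^2 = \dbar/n$ and combining these results with Lemmas~\ref{LemSpectrum}(a) and~\ref{LemFaithful} answers our question.

\begin{corollary}[The price of uniformity]
\label{CorPrice}
Let the kernel be radial, and let $C_0$ be a sufficiently large constant. Let $m^*$ be the least number of rows of a matrix for which sketched KRR, with a suitable $\lambda$, has risk at most $C_0 n^{-2s/(2s+D)}$ for all sorted designs and all $\|f^*\|_\Hil \leq 1$. Then $m^* \asymp \dbar$ for $D = 1$. For $D \geq 2$,
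\begin{align*}
n^{\kappa} \lesssim m^* \lesssim n^{\kappa}\log^{3D} n, \qquad \mbox{where } \kappa = \min\Big\{1,\ \frac{\max\{D,\ s(D-1)\}}{2s + D}\Big\}.
\end{align*}
\end{corollary}

\noindent Ignoring logarithms, the cases with $D \geq 2$ are as follows.
\begin{itemize}
\item For $D = 2$ and $s \leq 2$, we have $m^* \approx \dbar$. This includes the exponential kernel ($s = 3/2$) and the smoothness class of thin-plate splines ($s = 2$).
\item For $D = 2$ and $s > 2$, we have $m^* \approx n^{s/(2s+2)}$. Smoother kernels now need \emph{larger} sketches, although their statistical dimension is smaller.
\item For $D = 3$, we have $m^* \approx n/\dbar$.
\item For $D = 4$, the size $m^*$ is polynomially smaller than $n$ exactly when $s < 4$. For $D \geq 5$, it is always proportional to $n$.
\end{itemize}

As far as faithfulness is concerned, no other way of sorting improves the exponent $D - 1$.

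\begin{proposition}[Arbitrary orders]
\label{PropOrder}
Let $D \geq 2$ and $\delta \in [n^{-1/2},1]$, and fix any total order on $[0,1)^D$. If $S$ is $\delta$-faithful at all designs that are non-decreasing in this order, then $m \gtrsim \min\{n, \delta^{1-D}/\log n\}$.
\end{proposition}

\subsection{Comparison with earlier approaches}

Results on oblivious sketches, including the recent optimal ones~\cite{EpperlyWebber,YYang}, concern an input chosen independently of the sketch. Hardt and Woodruff~\cite{HardtWoodruff} show that linear sketches can be defeated by adaptively chosen inputs. Theorem~\ref{ThmLower}(b) is in the same spirit, but our adversary controls only the covariates and the regression function, and the kernel matrix moves with the covariates. Methods based on leverage scores~\cite{Alaoui,Musco} handle every design in every dimension, but they compute a new sketch from the entries of each kernel matrix.

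The closest uniform results that we know come from approximation theory. On a sorted design in one dimension, every $f_x$ has bounded variation. For $s = 1$, the existence of a matrix with $\opnorm{K - \Ktil} \lesssim m^{-2}$ on all such designs can therefore be deduced from Kashin's width estimates~\cite{Kashin}. That route gives nothing better for smoother kernels, since linear functions already produce all monotone sequences, and their symmetric convex hull is a total variation ball. It would require $n^{s/(2s+1)}$ rows, where Theorem~\ref{ThmUpper} requires $n^{1/(2s+1)}$, and it does not adapt to the design.

\section{Proofs}
\label{SecProofs}

For a bounded set $T \subset \R^n$, let $\mathcal{W}(T) = \E \sup_{v \in T} |\langle g, v\rangle|$, where $g$ is standard Gaussian. This width is subadditive under unions and Minkowski sums, unchanged by taking convex hulls, and not increased by orthogonal projections. We use the matrix deviation inequality~\cite{Liaw} in the following form. If $T \subseteq \mathbb{B}$ and $S$ is a Gaussian sketch with $m \geq C(1 + \mathcal{W}(T)^2)$, then with probability at least $1 - 2e^{-cm}$,
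\begin{align}
\label{EqnDeviation}
\sup_{v \in T} \big|\,\|Sv\|_2 - \|v\|_2\big| \leq 1/5.
\end{align}

We identify $f_x$ isometrically with the step function $u \in L^2[0,1)$ that equals $f(x_i)$ on $[\frac{i-1}{n}, \frac{i}{n})$. All widths below are those of subsets of finite-dimensional spaces of step functions. We write $c_{jI}(u)$ for the Haar coefficient of $u$ on a dyadic interval $I$ of length $2^{-j}$. With $\osc_I$ denoting oscillation on $I$, we have
\begin{align}
\label{EqnHaar}
|c_{jI}(u)| \leq 2^{-j/2} \min\Big\{\|u\|_\infty,\ \osc_I(u),\ 2^j \int_I |u|\Big\}.
\end{align}

Finally, let $[u]_h = \max\{-h, \min\{u, h\}\}$. Given $h_0 > 0$, put $h_l = 2^l h_0$ and define the \emph{layers}
\begin{align*}
u_0 = [u]_{h_0}, \qquad u_l = [u]_{h_l} - [u]_{h_{l-1}} \quad (l \geq 1).
\end{align*}
They sum to $u$. Each $u_l$ is a $1$-Lipschitz function of $[u]_{h_l}$, and $|u_l| \leq \min\{|u|, h_l\}$. For $l \geq 1$, Chebyshev's inequality gives
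\begin{align}
\label{EqnLayer}
\|u_l\|_1 \leq 2\|u\|_2^2/h_l.
\end{align}
The unit ball of $\Hil$ is uniformly bounded, so for $f$ in this ball, a layer with $l \geq 1$ vanishes unless $h_l \lesssim 1$.

\subsection{Proof of Theorem~\ref{ThmUpper}}

Let $\Mon_j$ be the set of vectors whose coordinates split into at most $j$ consecutive monotone runs. In $\R^N$, we have
\begin{align}
\label{EqnMonotone}
\mathcal{W}(\Mon_j \cap \mathbb{B})^2 \lesssim j \log(e + N/j).
\end{align}
This is trivial for $j > N$. Otherwise, recall that the projection of a standard Gaussian vector onto the monotone cone in $\R^b$ has expected squared norm $\sum_{i \leq b} 1/i$~\cite{ALMT}. Fixing the $j$ runs and their directions therefore gives squared width $O(j\log(eN/j))$, by concavity of the logarithm. There are at most $(2eN/j)^j$ such choices, so~\eqref{EqnMonotone} follows from Gaussian concentration.

The proof rests on three lemmas. Only the first uses the complexity of the design.

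\begin{lemma}[Structure of the localized ball]
\label{LemStructure}
Let $x$ be sorted with $d(x) \leq k$, where $k \geq 1$. If $\|f\|_\Hil \leq 1$ and $\|f\|_n \leq \delta_n(x)$, then $f_x$ lies in the closed convex hull of $C\delta_n(x)\,(\Mon_{Ck} \cap \mathbb{B})$.
\end{lemma}

\begin{lemma}[Variation within a band]
\label{LemBand}
If $\|f\|_\Hil \leq 1$ and $h > 0$, then the total variation of $[f]_h$ satisfies $\TV([f]_h) \lesssim h(1 + h^{-1/s})$.
\end{lemma}

\begin{lemma}[Width of a layer]
\label{LemWidth}
Let $k \geq 1$ and $0 < p \leq 1$. If all $v \in T$ satisfy $\|v\|_\infty \lesssim h$, $\TV(v) \lesssim hk$ and $\|v\|_1 \lesssim hp$, then $\mathcal{W}(T) \lesssim h\sqrt{kp\log(e/p)}$.
\end{lemma}

We first deduce the theorem. For $k = 2, 4, 8, \ldots$, consider the sorted designs with $d(x) \in (k/2, k]$, and for $k = 1$ those with $d(x) \leq 1$. Put $\delta = \sqrt{k/n}$. By Lemma~\ref{LemSpectrum}(a), these designs satisfy $c\delta \leq \delta_n(x) \leq \delta$. Let $F_k$ be the set of all $f_x$, where $x$ is such a design, $\|f\|_\Hil \leq 1$ and $\|f\|_n \leq \delta_n(x)$. We claim that
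\begin{align}
\label{EqnKey}
\mathcal{W}(F_k) \lesssim \delta\sqrt{k\log(e + \dbar/k)}.
\end{align}

Choose
\begin{align*}
h_0 = \max\{k^{-s}, \delta\}, \qquad B = h_0/\delta = \max\{1, (\dbar/k)^{s+1/2}\}, \qquad N = \lceil kB^2 \rceil,
\end{align*}
and let $A$ be the projection that averages a function over $N$ equal subintervals of $[0,1)$. For $u \in F_k$, write
\begin{align*}
u = Au + (I - A)u_0 + \sum_{l \geq 1}(I - A)u_l.
\end{align*}
We bound the width of each term as $u$ ranges over $F_k$.

\paragraph{The averaged part.} Averaging contracts norms, and it maps $\Mon_j$ into the set $\Mon_{2j}$ of $\R^N$, since fewer than $j$ subintervals meet more than one run. By Lemma~\ref{LemStructure} and~\eqref{EqnMonotone}, this part has width $\lesssim \delta\sqrt{k\log(eB)}$.

\paragraph{The lowest layer.} Because $x$ is sorted, we have $\TV([u]_h) \leq \TV([f]_h)$ for every $h$. Lemma~\ref{LemBand} thus gives $\TV(u_0) \lesssim h_0k$. Averaging does not increase total variation, so the function $v = (I - A)u_0$ satisfies
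\begin{align*}
\|v\|_\infty \leq 2h_0, \qquad \TV(v) \lesssim h_0k, \qquad \|v\|_1 \leq \TV(u_0)/N \lesssim h_0B^{-2}.
\end{align*}
By Lemma~\ref{LemWidth}, this part also has width $\lesssim \delta\sqrt{k\log(eB)}$.

\paragraph{The higher layers.} Only the indices $l \geq 1$ with $h_l \lesssim 1$ contribute, and for these $1 + h_l^{-1/s} \lesssim 2^{-l/s}k$. By~\eqref{EqnLayer}, we have $\|u_l\|_1 \leq 2h_l(2^lB)^{-2}$. Lemmas~\ref{LemBand} and~\ref{LemWidth} show that the $l$-th layer has width
\begin{align*}
\lesssim \delta\sqrt{2^{-l/s}k\,(l + \log(eB))}.
\end{align*}
Applying $I - A$ does not increase this width, and the sum over $l$ is $\lesssim \delta\sqrt{k\log(eB)}$. Since $\log(eB) \lesssim \log(e + \dbar/k)$, this proves~\eqref{EqnKey}.

\medskip

Now let $T \subseteq \mathbb{B}$ consist of all vectors $f_x/\delta_n(x)$, where $x$ is sorted, $d(x) \leq d$, $\|f\|_\Hil \leq 1$ and $\|f\|_n \leq \delta_n(x)$. Summing over the powers of two $k \leq 2d$ gives $\mathcal{W}(T)^2 \lesssim d\log(e + \dbar/d)$. By~\eqref{EqnDeviation}, the sketch is $\delta_n(x)$-faithful at all these designs, with the stated probability. The remaining assertions follow from Lemmas~\ref{LemFaithful} and~\ref{LemSpectrum}(a). \qed

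\subsubsection{Proof of Lemma~\ref{LemStructure}}

We use a partition adapted to the design, in the manner of Birman and Solomyak~\cite{BS}. Write $\delta = \delta_n(x)$ and $\phi_r(t) = (t - r)_+^{s-1}/(s-1)!$. By Taylor's formula, $f$ differs from $\int_0^1 f^{(s)}(r)\phi_r\,dr$ by a polynomial of degree less than $s$.

For an interval $I \subseteq \{1, \ldots, n\}$, let $Q_I$ be the orthogonal projection onto the vectors that are supported on $I$ and orthogonal to $p_x$ for all polynomials $p$ of degree less than $s$. Define
\begin{align*}
\psi_{I,r} = Q_I(\phi_r)_x, \qquad \tau(I) = \int_0^1 \|\psi_{I,r}\|_2^2\,dr.
\end{align*}
The function $\tau$ vanishes on singletons and is monotone under inclusion. The vector $\psi_{I,r}$ vanishes unless $r$ lies in $J_I = [\min_{i \in I}x_i, \max_{i \in I}x_i]$. Since $x$ is sorted, the intervals $J_I$ for disjoint $I$ overlap in at most a point. Moreover, on $I$, the vector $\psi_{I,r}$ samples a function with two polynomial pieces, so it has at most $2s$ monotone runs there.

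Partition $\{1, \ldots, n\}$ from left to right into intervals $I_1, \ldots, I_L$, each as long as possible subject to $\tau(I_l) \leq \delta^2$. We claim that $L \lesssim k$. The intervals $I'_l = I_{2l-1} \cup I_{2l}$, for $l \leq \lfloor L/2 \rfloor$, are disjoint and have $\tau(I'_l) > \delta^2$. Let $Q = \sum_l Q_{I'_l}$ and
\begin{align*}
G = \int_0^1 (\phi_r)_x(\phi_r)_x^T\,dr.
\end{align*}
Since $\|\int a(r)\phi_r\,dr\|_\Hil \lesssim \|a\|_{L^2}$, we have $G \preceq CK$. The ordered eigenvalues $\nu_j$ of $QGQ$ therefore satisfy $\nu_j \leq C\mu_j$. On the other hand, $QGQ$ is block diagonal, with $\lfloor L/2 \rfloor$ blocks of trace greater than $\delta^2$. Each block contributes at least one to $\sum_j \min\{1, \nu_j/\delta^2\}$. Hence $\lfloor L/2 \rfloor \leq Cd(x)$, as claimed.

Write $f_x = v + \sum_l Q_{I_l}f_x$. The vector $v$ is the orthogonal projection of $f_x$ onto the piecewise polynomials, so $v \in \delta(\Mon_{sL} \cap \mathbb{B})$. For the remainder, fix $g \in \R^n$. Let $Z_l$ be the supremum of $\langle g, z\rangle$ over the vectors $z \in \mathbb{B}$ that are supported on $I_l$ and have at most $2s$ monotone runs there. Two applications of the Cauchy--Schwarz inequality give
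\begin{align*}
\sum_l \langle g, Q_{I_l}f_x\rangle
\leq \sum_l Z_l \int_{J_{I_l}} |f^{(s)}(r)|\,\|\psi_{I_l,r}\|_2\,dr
\leq \delta \sum_l Z_l \|f^{(s)}\|_{L^2(J_{I_l})}
\lesssim \delta\Big(\sum_l Z_l^2\Big)^{1/2}.
\end{align*}
Concatenating the maximizers with weights proportional to $Z_l$ shows that $(\sum_l Z_l^2)^{1/2}$ is at most $\sup\{\langle g, z\rangle : z \in \Mon_{2sL} \cap \mathbb{B}\}$. Since $g$ is arbitrary, the lemma follows by separation. \qed

\subsubsection{Proof of Lemma~\ref{LemBand}}

This is a bound on level crossings by polynomial approximation, of the kind developed by Yomdin~\cite{Yomdin}. Split $[0,1]$ into $q = \lceil h^{-1/s} \rceil$ equal cells. On each cell $J$, write $f = p + e$, where $p$ is a Taylor polynomial of degree less than $s$. Then $\TV_J(e) \lesssim q^{1/2-s}\|f^{(s)}\|_{L^2(J)}$. These variations sum to at most $Cq^{1-s} \leq Cqh$.

Each cell splits into at most $s$ intervals on which $p$ is monotone. Consider one on which $p$ is non-decreasing, the other case being symmetric. Clipping is monotone and $1$-Lipschitz, so the negative variation of $[f]_h$ on this interval is at most the variation of $e$. The total variation of $[f]_h$ there is thus at most $2h$ plus twice the variation of $e$. Summing over the intervals gives $\TV([f]_h) \lesssim qh$. \qed

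\subsubsection{Proof of Lemma~\ref{LemWidth}}

Let $g_1, \ldots, g_b$ be standard Gaussian and $0 < t \leq b$. If $a_i \in [0,1]$ and $\sum_i a_i \leq t$, then $\sum_i a_i|g_i| \leq t\eta + \sum_i(|g_i| - \eta)_+$ for every $\eta > 0$. Taking $\eta^2 = 2\log(eb/t)$ shows that the expected supremum over such vectors $a$ is $\lesssim t\sqrt{\log(eb/t)}$.

By~\eqref{EqnHaar}, the numbers $2^{j/2}|c_{jI}(v)|/(Ch)$ satisfy these constraints with $b = 2^j$ and $t = \min\{k, 2^jp\}$. The mean of $v$ is $O(hp)$. Expanding in the Haar basis, we obtain
\begin{align*}
\frac{\mathcal{W}(T)}{h} \lesssim p + \sum_{2^j \leq k/p} 2^{j/2}p\sqrt{\log(e/p)} + \sum_{2^j > k/p} 2^{-j/2}k\sqrt{\log(e2^j/k)} \lesssim \sqrt{kp\log(e/p)},
\end{align*}
as claimed. \qed

\subsection{Proof of Theorem~\ref{ThmSharp}}

Let $k = 2\lfloor c_1d \rfloor \geq 2$, $q = 2k + 1$ and $b = \lceil C_1q^{2s} \rceil$, where $C_1$ is a large constant and $c_1$ is then chosen small. Split $\{1, \ldots, n\}$ into $N = \lfloor n/b \rfloor$ consecutive blocks of size at least $b$. Since $n = \dbar^{\,2s+1}$ and $d \leq \dbar$, we can arrange that $q \leq d$ and $N/k \geq e + \dbar/d$. Let the columns of $E \in \R^{n \times N}$ be the normalized indicators of the blocks.

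Fix a $k$-sparse vector $a \in \R^N$. The indices split into at most $q$ consecutive groups, each a union of blocks, on which $Ea$ is constant. Place the $j$-th group at the point $(j - \frac12)/q$. This design is sorted, and $d(x) \leq \operatorname{rank}K \leq q$, so that $\delta_n^2 \leq q/n$. By Lemma~\ref{LemSpectrum}(b), all non-zero eigenvalues of $K$ are at least $c(b/n)q^{1-2s} > q/n$. Hence the range of $U_1$ consists of all vectors that are constant on the groups, and it contains $Ea$.

The first condition in~\eqref{EqnSat} now gives $\frac12\|a\|_2^2 \leq \|SEa\|_2^2 \leq \frac32\|a\|_2^2$ for every $k$-sparse $a$. An $m \times N$ matrix with this restricted isometry property has $m \gtrsim k\log(eN/k)$~\cite[Chapter 10]{FR}. \qed

\subsection{Proof of Theorem~\ref{ThmHigh}}

The following estimate replaces Lemma~\ref{LemBand}. Put $\Lambda = C\log^{D+1}n$.

\begin{lemma}[Variation along a dyadic order]
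\label{LemCurve}
Let $x$ be sorted, let $\|f\|_\Hil \leq 1$, and let $u$ be the step function of $f_x$. For $n^{-1/2} \leq h \lesssim 1$ and any family of disjoint intervals $I \subseteq [0,1)$, we have $\sum_I \osc_I([u]_h)^D \leq \Lambda h^{D-\gamma}$.
\end{lemma}

Assume the lemma for the moment. Let $\|u\|_2 \leq \delta$, and form the layers with $h_0 = \delta$. There are $O(\log n)$ non-zero layers, and $\|u_l\|_1 \leq 2\delta^2/h_l$ for all $l \geq 0$.

\paragraph{Case $D = 2$.} Fix a layer $u_l$, write $h = h_l$, and fix a Haar level $j$. Let $\mathcal{I}$ be the set of dyadic intervals of length $2^{-j}$ on which $u_l$ is not identically zero. If $l \geq 1$, then on each such interval, either $|u| \geq h/4$ throughout or $\osc_I([u]_h) \geq h/4$. Therefore
\begin{align*}
|\mathcal{I}| \leq 16 \cdot 2^j\delta^2/h^2 + 16\Lambda h^{-\gamma},
\end{align*}
and this bound is trivial for $l = 0$. By Parseval's identity, inequality~\eqref{EqnHaar} and Lemma~\ref{LemCurve},
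\begin{align*}
\sum_I c_{jI}(u_l)^2 \leq \min\{\delta^2,\ 2^{-j}\Lambda h^{2-\gamma}\}.
\end{align*}
The Cauchy--Schwarz inequality gives $(\sum_I |c_{jI}(u_l)|)^2 \leq 32\delta^2\Lambda h^{-\gamma}$. Summing over the layers, we find that $\sum_I |c_{jI}(u)| \lesssim \delta\sqrt{\Lambda\delta^{-\gamma}}$ at every level $j$.

The same sum is also $O(n2^{-j/2})$, because $\TV(u) \lesssim n$. Hence the levels $j > C\log n$ contribute at most $1/n$ to the width. The largest of $2^j$ standard Gaussian variables has expected modulus $O(\sqrt{j+1})$, so the set of all such functions $u/\delta$ has squared width $\lesssim \Lambda\delta^{-\gamma}\log^3 n$. Part (a) follows from~\eqref{EqnDeviation}.

\paragraph{Case $D \geq 3$.} Here $\gamma = D - 1$. Let $A$ average over the $m$ blocks, so that $\|Sf_x\|_2 = \|Au\|_2$. It suffices to show that $\|(I - A)u\|_2 \leq \delta/5$. For $v = (I - A)u_l$, we have $\|v\|_1 \leq 4\delta^2/h_l$, and Lemma~\ref{LemCurve} gives $\|v\|_D^D \leq 2\Lambda h_l/m$. By H\"older's inequality and the bound $h_l \geq \delta$,
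\begin{align*}
\|v\|_2^{2(D-1)} \leq \|v\|_1^{D-2}\|v\|_D^D \lesssim \delta^{2(D-2)}h_l^{3-D}\Lambda/m \leq \delta^{D-1}\Lambda/m.
\end{align*}
Our assumption on $m$ makes $\|v\|_2$ at most an arbitrarily small constant times $\delta/\log n$. Summing over the layers proves part (b). \qed

\subsubsection{Proof of Lemma~\ref{LemCurve}}

Extend $f$ to $\R^D$, with support in a fixed ball and $\|f\|_{H^s} \lesssim 1$. By density, we may assume that $f$ is smooth. Let $F = [f]_h$, so that $\nabla F = \mathbf{1}\{|f| < h\}\nabla f$ almost everywhere. We first show that
\begin{align}
\label{EqnGradient}
\|\nabla F\|_D^D \lesssim h^{D-\gamma}.
\end{align}
If $s \geq 2$, then $\gamma = D - 1$, and integration by parts gives
\begin{align*}
\|\nabla F\|_D^D = -\int F\,\operatorname{div}(|\nabla f|^{D-2}\nabla f) \lesssim h\,\|\nabla f\|_D^{D-2}\|\nabla^2f\|_{D/2} \lesssim h.
\end{align*}
The last step is the Sobolev embedding, which applies since $s \geq \max\{2, D/2\}$. In the remaining case, $D = 2$ and $1 < s < 2$. Plancherel's theorem and interpolation then give
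\begin{align*}
\|\nabla F\|_2^2 = \langle \nabla F, \nabla f\rangle \leq \|F\|_{\dot H^{2-s}}\|f\|_{\dot H^s} \lesssim \|F\|_2^{s-1}\|\nabla F\|_2^{2-s}.
\end{align*}
Since $\|F\|_2 \lesssim h$, we obtain $\|\nabla F\|_2^2 \lesssim h^{2-2/s}$. This proves~\eqref{EqnGradient}.

As $s > D/2$, we also have $\|\nabla F\|_{q_0} \leq \|\nabla f\|_{q_0} \lesssim 1$ for some fixed $q_0 > D$. Interpolating, and using $h \geq n^{-1/2}$, we get $\|\nabla F\|_q^D \lesssim h^{D-\gamma}$ for an exponent with $q - D \asymp 1/\log n$. Morrey's inequality on a cube $Q$ states that
\begin{align*}
\osc_Q(F) \lesssim (q - D)^{-1}|Q|^{1/D - 1/q}\|\nabla F\|_{L^q(Q)};
\end{align*}
see~\cite[Lemmas 7.12 and 7.16]{GT}. By H\"older's inequality, the dyadic cubes of any one generation satisfy
\begin{align}
\label{EqnGeneration}
\sum_Q \osc_Q(F)^D \lesssim h^{D-\gamma}\log^D n.
\end{align}

Each non-zero term in the lemma equals $|F(z) - F(z')|^D$ for two distinct design points $z \prec z'$. There are at most $n$ such pairs, and they are arranged as $z_1 \prec z_1' \preceq z_2 \prec z_2' \preceq \cdots$. Assign each pair to the smallest dyadic cube containing both points. The children of this cube are intervals of the order, and the pair moves from one child to a later one. Hence each cube is assigned fewer than $2^D$ pairs. The first $C\log n$ generations are controlled by~\eqref{EqnGeneration}. The pairs assigned to later generations contribute at most $1/n \leq h^{D-\gamma}$ in total, because $f$ is H\"older continuous. \qed

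\subsection{Proof of Theorem~\ref{ThmLower}}

Since $\fhat_x$ lies in the range of $KS^T$, we have
\begin{align}
\label{EqnBlind}
SK_xf^*_x = 0 \quad \Longrightarrow \quad \|\fhat - f^*\|_n^2 \geq \|f^*\|_n^2 \quad \mbox{for all $\lambda$ and $y$.}
\end{align}
Let $M = 2m$, and split $\{1, \ldots, n\}$ into $M$ consecutive groups, each of size at least $n/(2M)$.

\paragraph{Counting dimensions.} Place the groups, in order, at $M$ points with mutual distances $\gtrsim M^{-1/D}$. By Lemma~\ref{LemSpectrum}(b), the matrix $K$ has rank $M > m$ and $\mu_M \gtrsim M^{-2s/D}$. Its range therefore contains a vector of squared norm $\mu_M$ that is annihilated by $SK$. This vector lies in $K^{1/2}\mathbb{B}$, so~\eqref{EqnBlind} gives the lower bound $cm^{-2s/D}$. For $D = 1$, this proves part (a).

\paragraph{Moving the design.} Let $D \geq 2$. Choose a dyadic side length $\ell \asymp m^{-1/(D-1)}$ such that the slab $\{0 \leq t^{(1)} < \ell\}$ contains at least $M$ dyadic cubes of side $\ell$. Let $a_1, \ldots, a_M$ be the centers of $M$ of these cubes, listed in order. For $z \in [-1,1]^M$, let $x(z)$ be the design that places the $j$-th group at $a_j + (\ell/4)z_je_1$. Each group stays in its own cube, so this design is sorted.

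Take $f^*(t) = c(t^{(1)} - \ell/2)$, with $c$ small enough that $\|f^*\|_\Hil \leq 1$. Replacing $z$ by $-z$ reflects the design in the hyperplane $\{f^* = 0\}$. Since the kernel is radial, this leaves $K_{x(z)}$ unchanged, and it reverses the sign of $f^*_{x(z)}$. Hence
\begin{align*}
\Gamma(z) := SK_{x(z)}f^*_{x(z)}
\end{align*}
is a continuous odd map from $[-1,1]^M$ to $\R^m$.

We need a zero of $\Gamma$ with many large coordinates. Let $V \subseteq \R^M$ be the $(m+1)$-dimensional space of polynomials of degree at most $m$, evaluated at $1, \ldots, M$. A non-zero vector in $V$ has at most $m$ zero entries. By compactness, there is an $\eta > 0$ such that every unit vector $v \in V$ has at most $m$ entries of modulus less than $\eta$. The coordinatewise clipping $z(v) = [v/\eta]_1$ is odd and continuous, and at least $M/2$ of its entries equal $\pm1$.

By the Borsuk--Ulam theorem, $\Gamma(z(v)) = 0$ for some unit vector $v \in V$. On the corresponding design, at least a quarter of the samples have $|f^*(x_i)| = c\ell/4$. Now~\eqref{EqnBlind} gives an error $\gtrsim \ell^2 \asymp m^{-2/(D-1)}$, which completes part (a).

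For part (b), in any dimension $D \geq 1$, repeat the last argument with $\ell = 1$ and with every $a_j$ equal to the center of the unit cube. \qed

\section{Discussion}
\label{SecDiscussion}

We have determined how large a sketch must be if it is to be fixed before the design is chosen. On an interval, sorting removes the entire cost of this uniformity. In higher dimensions, the design can be moved across the zero set of the regression function without changing its order, and the sketch needs about one row for each cell that meets this set.

Three questions remain open. First, Theorem~\ref{ThmSharp} shows that the factor $\log(e + \dbar/d)$ is needed for satisfiability, but we do not know whether it is needed for the risk bound itself. Second, the logarithmic factors in Theorem~\ref{ThmHigh} are unlikely to be sharp. Third, the matrix in Theorem~\ref{ThmUpper} is obtained by a random draw, and an explicit construction of the same size would be of interest.

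\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{LemSpectrum}}

(a) Since $\Hil$ contains the constants, we have $\mu_1 \gtrsim 1$. If $\mu_1 \geq \delta_n^2$, then $d(x) \geq 1$. Otherwise $d(x) = n\delta_n^2 \gtrsim 1$.

For the upper bound, piecewise polynomial approximation on $k$ equal cubes gives a linear map $P$ of rank $O(k)$ with $\|f - Pf\|_\infty \lesssim k^{1/2 - s/D}\|f\|_\Hil$~\cite{BS}. The map $f \mapsto (f - Pf)_x$ therefore has squared Hilbert--Schmidt norm $\lesssim k^{1 - 2s/D}$, and so $\sum_{j > Ck}\mu_j \lesssim k^{1 - 2s/D}$. For $k \asymp \dbar$, the right side is of order $\dbar^{\,2}/n$. It follows that $d(x) \lesssim \dbar + \dbar^{\,2}/d(x)$, whence $d(x) \lesssim \dbar$.

(b) Any values $v_1, \ldots, v_q$ at the distinct points are interpolated by a sum $f$ of disjoint smooth bumps of radius $\ell/2$. It satisfies $\|f\|_\Hil^2 \lesssim \ell^{D-2s}\sum_j v_j^2$, by direct computation for integer $s$ and by interpolation otherwise. Since $\|f\|_n^2 \geq (b/n)\sum_j v_j^2$, the claim follows from the min-max principle. \qed

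\subsection{Proof of Lemma~\ref{LemFaithful}}

(a) For a unit vector $v$ in the range of $U_1$, the vector $\delta_nv$ lies in $K^{1/2}\mathbb{B}$. Hence $\|Sv\|_2 \in [4/5, 6/5]$, which gives the first condition in~\eqref{EqnSat}. For a unit vector $a$, the vector $U_2\Sigma_2^{1/2}a$ lies in $K^{1/2}\mathbb{B}$ and has norm at most $\delta_n$. This gives the second condition with constant $6/5$.

(b) We have $K - \Ktil = K^{1/2}PK^{1/2}$, where $P$ is the orthogonal projection onto the null space of $SK^{1/2}$. This gives the identity. Condition~\eqref{EqnFaithful} rules out $Sf_x = 0$ when $\|f\|_n > \delta$.

(c) Since $K \preceq \Ktil + \lambda I$, the squared bias is at most
\begin{align*}
\lambda^2\opnorm{(\Ktil + \lambda I)^{-1}K(\Ktil + \lambda I)^{-1}} \leq \lambda.
\end{align*}
Since $\Ktil \preceq K$, the variance is at most $\frac1n\sum_j \mu_j^2/(\mu_j + \lambda)^2 \leq d(x)/n = \delta_n^2$. \qed

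\subsection{Proof of Proposition~\ref{PropCosine}}

We use the classical Sturm--Hurwitz argument. The rows of $S$ span the polynomials of degree less than $m$ in the strictly monotone variable $\cos(\pi(i - \frac12)/n)$. If a non-zero vector $v$ has fewer than $m$ sign changes, then one such polynomial has the sign of $v_i$ whenever $v_i \neq 0$, and so $Sv \neq 0$. Since the design is sorted, any continuous $f$ with $Sf_x = 0$ and $f_x \neq 0$ therefore has at least $m$ distinct zeros in $[0,1]$.

A non-zero polynomial of degree less than $m$ cannot have so many zeros. For the Gaussian kernel and $\|f\|_\Hil \leq 1$, the reproducing property gives $\|f^{(m)}\|_\infty^2 \leq (2m-1)!!\,h^{-2m} \leq (2/h^2)^m\,m!$. The remainder formula for polynomial interpolation at the $m$ zeros gives $\|f\|_\infty \leq \|f^{(m)}\|_\infty/m!$. In both cases, Lemma~\ref{LemFaithful}(b) completes the proof. \qed

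\subsection{Proof of Proposition~\ref{PropOrder}}

Let $\ell = L\delta$, where $L \geq 1$ is a constant chosen below. We may assume that $\ell \leq 1/4$, as the claim is trivial otherwise. List the points of a grid of spacing $\ell$ in the given order, and split the list into consecutive pairs. The two points of each pair differ by at least $\ell$ in some coordinate. By pigeonhole, there are a coordinate $a$, a level $t_0$, a scale $\rho \geq \ell$ and $M \gtrsim \ell^{1-D}/\log n$ pairs $(z_i, z_i')$ with
\begin{align*}
z_i^{(a)} = t_0 \qquad \mbox{and} \qquad \rho \leq |z_i'^{(a)} - t_0| \leq 2\rho.
\end{align*}
If $M > n$, keep only $n$ of them. Split the indices into $M$ consecutive groups of size $\asymp n/M$, and let $f(t) = c(\ell/\rho)(t^{(a)} - t_0)$, which lies in the unit ball of $\Hil$.

For $E \subseteq \{1, \ldots, M\}$, place the $i$-th group at $z_i'$ if $i \in E$ and at $z_i$ otherwise. This design is non-decreasing, and $f_x = v_E := \sum_{i \in E}v_i$ for fixed orthogonal vectors with $\|v_i\|_2^2 \asymp \ell^2/M$. By~\eqref{EqnFaithful}, we have $\|Sv_E\|_2 \lesssim \ell$ for all $E$. Hence $\sum_i |\langle \xi, Sv_i\rangle| \lesssim \ell$ for every unit vector $\xi \in \R^m$. Averaging over $\xi$ gives $\sum_i \|Sv_i\|_2 \lesssim \ell\sqrt{m}$. So there is a set $G$ of at least $M/2$ indices with $\|Sv_i\|_2 \lesssim \ell\sqrt{m}/M$.

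Let $E$ contain each element of $G$ independently with probability $p$. Using~\eqref{EqnFaithful} again,
\begin{align*}
p\ell^2 \lesssim \E\|v_E\|_2^2 \lesssim \E\|Sv_E\|_2^2 + \delta^2 \leq p^2\|Sv_G\|_2^2 + \sum_{i \in G}\|Sv_i\|_2^2 + \delta^2 \lesssim \ell^2\Big(p^2 + \frac{m}{M} + \frac{1}{L^2}\Big),
\end{align*}
with constants independent of $p$ and $L$. Choosing $p$ small and then $L$ large yields $m \gtrsim M$. \qed

\end{document}
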